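\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact controllability of the Cucker-Smale model by switching between attraction and repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cucker-Smale model with attractive-repulsive interaction, taking the common sign of the interaction as the only control. We consider $N\ge d+2$ agents in dimension $d\ge2$, with a positive, locally Lipschitz influence function asymptotic to a positive multiple of $r^{-\beta}$, $0<\beta<1$. We prove that, in the frame of the center of mass, any two states whose velocities avoid an explicit closed null set can be joined exactly by finitely many switches. For such initial velocities and arbitrary initial positions, it follows that the agents can be made to flock in any prescribed formation. They can also be kept on a periodic orbit that never flocks.
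\end{abstract}

\section{Introduction}
Systems of interacting agents are used to describe animal groups, teams of robots and the formation of opinions. Two basic examples are the first order model of Hegselmann and Krause \cite{HK} and the second order model of Cucker and Smale \cite{CS}. For the latter, the classical question is whether the velocities align while the distances stay bounded. This behaviour, called flocking, occurs for all initial data when the influence function is nonincreasing and not integrable at infinity \cite{CS,HL}.

Much recent work concerns interactions that vary in time. Communication failures are treated in \cite{BF,ABR,CCP}. Continelli and Pignotti \cite{CP} let the interaction change sign, so that periods of attraction alternate with periods of repulsion. They obtain consensus and flocking under conditions which make the total duration of repulsion finite. In all these works the time dependence is a disturbance to be overcome.

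A second line of research asks how little intervention is needed to steer a group. Caponigro, Fornasier, Piccoli and Tr\'elat \cite{CFPT} add an external force to the Cucker-Smale model. They show that a force on one agent gives local controllability near almost every flock. External forces are also used in \cite{PRT,CKPP,CKRT} to produce flocks, formations and mills. For first order systems, Chen, Belabbas and Ba\c{s}ar \cite{CBB} obtain controllability when every link carries its own control, and Agrachev and Letrouit \cite{AL} obtain it by switching among generic interaction laws.

Here we ask what the switching signal of \cite{CP} can do on its own. No force is added, no agent or link is singled out, and the interaction law is fixed. For the Hegselmann-Krause model, the signal only moves the state back and forth along one curve. For the Cucker-Smale model, we show that it controls all $2d(N-1)$ relative positions and velocities, exactly and globally. This holds for $d\ge2$, $N\ge d+2$ and influence functions decaying like $r^{-\beta}$ with $0<\beta<1$, provided the initial and final velocities avoid an explicit null set. The bound on $N$ is sharp, and the result fails for $\beta>1$. We know of no earlier controllability theorem for an alignment model with this single input.

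Linearization at a flock gives no information, because the control has no effect there. Instead we let the agents spread out, so that the signal acts by impulses. On a line, one agent can then fly through the group and set the velocity of each agent it passes. We use this to prescribe the whole linear map acting on the velocities, which gives access to the transversal directions. Finally, a quadratic effect available for $d\ge2$ turns an expanding group into a contracting one. We borrow Krener's maximal rank argument \cite{Kr} and the idea of enlarging a system by limits of admissible motions \cite{JK}. The combination of a degree argument with time reversal is also known, see e.g.\ \cite{MNR}.

Section 2 contains the model and the main result. In Section 3 we introduce the impulsive system and prove some preliminary lemmas. Section 4 deals with agents on a line, and Section 5 with the impulsive system in higher dimension. In Section 6 we return to the original model and prove the main theorem.

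\section{The Cucker-Smale model with a switching signal}
Let $x_i(t),v_i(t)\in\RR^d$ be the position and the velocity of the $i$-th agent. We consider
\begin{equation}\label{cs}
\dot x_i=v_i,\qquad \dot v_i=\frac{\alpha(t)}{N-1}\sum_{j\ne i}\psi(|x_i-x_j|)(v_j-v_i),\qquad i=1,\dots,N.
\end{equation}
A \emph{switching signal} is a function $\alpha$ with values in $\{-1,1\}$ and finitely many jumps in each bounded interval. The influence function $\psi:[0,\infty)\to(0,\infty)$ is locally Lipschitz and satisfies
\begin{equation}\label{psi}
\lim_{r\to\infty}r^\beta\psi(r)=c_0\in(0,\infty)\qquad\text{for some }\beta\in(0,1).
\end{equation}
The usual example is $\psi(r)=(1+r^2)^{-\beta/2}$.

The mean velocity is conserved for every signal, so we work in the frame of the center of mass. Thus $x,v\in E^d$, where $E=\{u\in\RR^N:\sum_iu_i=0\}$. We regard the elements of $E^d$ as $N\times d$ matrices, with one row for each agent. Linear maps of $E$ act on their columns.

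\begin{defn}\label{nd}
We say that $V\in E^d$ is \emph{asymmetric} if $V_1,\dots,V_N$ are distinct and the numbers
$$\gamma_{ij}(V)=\frac{\langle F_i-F_j,V_i-V_j\rangle}{|V_i-V_j|^2},\quad i<j,\qquad\text{where }F_i=\sum_{k\ne i}\frac{V_i-V_k}{|V_i-V_k|^\beta},$$
are pairwise distinct. We say that $V$ is \emph{nondegenerate} if it is asymmetric and has rank $d$.
\end{defn}

For $N>d$, the nondegenerate $V$ form an open set of full measure, by Lemma \ref{asym} below. Our main result is the following.

\begin{thm}\label{main}
Let $d\ge2$ and $N\ge d+2$. Let $\psi$ be positive and locally Lipschitz, and assume \eqref{psi}. Let $x^0,x^1\in E^d$ be arbitrary and let $v^0,v^1\in E^d$ be nondegenerate. Then there are $T>0$ and a switching signal such that the solution of \eqref{cs} starting from $(x^0,v^0)$ satisfies $(x(T),v(T))=(x^1,v^1)$.
\end{thm}

\begin{cor}\label{form}
Under the same assumptions, fix the initial state $(x^0,v^0)$, with $v^0$ nondegenerate.
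\begin{itemize}
\item[(a)] For every $x^*\in E^d$ there is a switching signal, equal to $1$ for large times, such that $x(t)\to x^*$ and $v(t)\to0$ exponentially.
\item[(b)] There is a periodic switching signal for which the solution is periodic and does not flock.
\end{itemize}
\end{cor}

In (a) the target is unrestricted. For instance, $x^*=0$ gathers all the agents at one point. The signals depend on the data, and we give no bound on $T$ or on the number of switches.

\begin{oss}
Every solution satisfies $v(t)=M(t)v(0)$ with $M(t)\in GL^+(E)$. If $N=d+1$, the sign of $\det v$ is therefore conserved. If $N\le d$, the span of $v_1,\dots,v_N$ is a conserved proper subspace of $\RR^d$. So the assumption $N\ge d+2$ is necessary.

If $\psi$ is constant, $v(t)$ stays proportional to $v(0)$. Suppose instead that the limit in \eqref{psi} holds with $\beta>1$, and start from $(\rho V,V)$ with distinct $V_i$. While $v$ stays in a small ball around $V$, all distances are at least $c(\rho+t)$, so the total variation of $v$ is $O(\rho^{1-\beta})$. For large $\rho$, no signal takes $v$ out of this ball. We leave the cases $\beta=1$ and $d=1$ open.
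\end{oss}

\begin{oss}
The Hegselmann-Krause model with a locally Lipschitz influence function has the form $\dot x=\alpha(t)f(x)$. Its solution is the flow of $f$ at time $\int_0^t\alpha$, so it stays on the same curve for every signal.
\end{oss}

\section{Preliminaries}
In this section $d\ge1$, $N\ge3$ and $N>d$. Let $\delta_1,\dots,\delta_N$ be the standard basis of $\RR^N$. For an edge $e=\{i,j\}$ with $i<j$, we write $x_e=x_j-x_i$. We denote by
$$P_eu=\tfrac12u_e(\delta_j-\delta_i)$$
the orthogonal projection of $E$ onto $\RR(\delta_j-\delta_i)$. The $P_e$ form a basis of the symmetric endomorphisms of $E$. If $x$ has no collisions, that is $x_e\neq0$ for all $e$, we set
$$L(x)=\sum_e|x_e|^{-\beta}P_e .$$
Its eigenvalues on $E$ are denoted by $0<\lambda_1\le\dots\le\lambda_{N-1}$.

The \emph{impulsive system} acts on states $z=(x,v)$ by two moves:
\begin{itemize}
\item a \emph{flight} $(x,v)\mapsto(x+tv,v)$, with $t>0$;
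\item a \emph{kick} $(x,v)\mapsto(x,\exp(sL(x))v)$, with $s\in\RR$, allowed if $x$ has no collisions.
\end{itemize}
A \emph{word} is a finite sequence of moves, and its parameters are the numbers $t$ and $s$. Start from $(A,M)=(0,I)$. Replace $(A,M)$ by $(A+tM,M)$ at each flight, and by $(A,\exp(sL(x+Av))M)$ at each kick. The resulting pair $g=(A,M)$ is the \emph{propagator} of the word at $z$, and $M$ is its \emph{matrix}. The word takes $z$ to
$$gz=(x+Av,Mv).$$
Propagators lie in the group $\cG=\mathrm{End}(E)\times GL^+(E)$, with product $(A',M')(A,M)=(A+A'M,M'M)$. A word is \emph{regular} at $z$ if the map from its parameters to $\cG$ is a submersion at the given parameter values.

The \emph{rank} of a state is the rank of its velocity, and words preserve it. If $X,U\in E$ and $w\in\RR^d$ is a unit vector, the collinear state $(X\otimes w,U\otimes w)$ has the same words and propagators as the one-dimensional state $(X,U)$.

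We write $(x,v)\sim(\kappa x,\mu v)$ for $\kappa,\mu>0$. Replacing $t$ by $\kappa t/\mu$ and $s$ by $\kappa^\beta s$ turns a word at the first state into a word at the second. This preserves its matrix and its regularity. We write $z\to z'$ if a word takes $z$ to a state $\sim z'$, and we set
$$\cC(z)=\overline{\{z':z\to z'\}},\qquad R(x,v)=(x,-v).$$

\begin{lem}\label{basic}
\begin{itemize}
\item[(a)] We have $(v,v)\in\cC(x,v)$. If $z'\in\cC(z)$, then $\cC(z')\subset\cC(z)$.
\item[(b)] If a word takes $z$ to $z'$, then some word takes $Rz'$ to $Rz$.
\item[(c)] The pairs $(z,g)$ such that $g$ is the propagator of a regular word at $z$ form an open set. A concatenation of words is regular if one of them is.
\item[(d)] Suppose that a regular word takes a state $z$ of rank $d$ to $z'$. Then every state near $z$ is taken to every state near $z'$ by a regular word with a nearby propagator.
\end{itemize}
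\end{lem}
\begin{proof}
For (a), use a long flight and the continuity of the moves. For (b), read the word backwards and change the sign of each kick. The first part of (c) follows from the implicit function theorem. For the second part, earlier moves act on the propagator by a right translation, and later moves act by local diffeomorphisms of $\cG$. Finally, (d) follows from (c), since $g\mapsto gz$ is a submersion when $z$ has rank $d$.
\end{proof}

\begin{defn}
For a state $(x,v)$ without collisions, set $q_e(t)=|x_e+tv_e|^2$. An edge $e$ is \emph{resolved} if $v_e\ne0$ and $q_e$ is not proportional to any other $q_f$. The state is \emph{generic} if its resolved edges form a connected graph on $\{1,\dots,N\}$.
\end{defn}

Generic states form an open dense set. This set is invariant under $\sim$, under $R$, and under flights that do not end at a collision.

\begin{lem}\label{acc}
At a generic state there are regular words with propagators arbitrarily close to the identity.
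\end{lem}
\begin{proof}
Let $z=(x,v)$ be generic, with graph of resolved edges $\Gamma$. Take an open neighbourhood of the identity so small that, for all $g$ in it, the edges of $\Gamma$ are resolved at $gz$. As in \cite{Kr}, among the words with propagator in this neighbourhood choose one whose parameter map has maximal rank. The nearby parameters then describe a submanifold $\cN\subset\cG$. We must show that $\cN$ is open.

The vector fields $(M,0)$ and $(0,L(x+Av)M)$ are tangent to $\cN$, since otherwise one more short move would raise the rank. Their local flows therefore preserve $\cN$. Conjugating the second field by the flow of the first, we see that for small $|t|$ the vector
$$\sum_eq_e(t)^{-\beta/2}\,(-tP_eM,\,P_eM)$$
is tangent to $\cN$ at $g=(A,M)$. Here the $q_e$ are those of $gz$. A linear form vanishing on this tangent space thus yields an identity
$$\sum_e(a_e+b_et)\,q_e(t)^{-\beta/2}=0.$$

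Let $e\in\Gamma$ and let $\tau$ be a complex root of $q_e$. A nonnegative quadratic polynomial is determined up to a factor by one root, so no other $q_f$ vanishes at $\tau$. Continue the identity analytically to the vicinity of $\tau$. The other terms are holomorphic there, while $q_e^{-\beta/2}$ has a branch point because $0<\beta<1$. Hence $a_e=b_e=0$. So the right invariant fields $(P_eM,0)$ and $(0,P_eM)$, $e\in\Gamma$, are tangent to $\cN$, and so are all their brackets.

If $e=\{i,j\}$ and $f=\{j,k\}$, the span of $P_e$, $P_f$ and $[P_e,[P_e,P_f]]$ contains $P_{\{i,k\}}$. Since $\Gamma$ is connected, we obtain the fields $(0,BM)$ for all symmetric $B$, and then for all $B\in\mathrm{End}(E)$. Their brackets with $(P_eM,0)$ give $(P_eBM,0)$. These span the remaining directions, because the ranges of the $P_e$, $e\in\Gamma$, span $E$.
\end{proof}

\begin{lem}\label{asym}
The asymmetric $V$ form an open set of full measure in $E^d$. If $V$ is asymmetric, every small nonzero kick takes $(V,V)$ to a generic state.
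\end{lem}
\begin{proof}
In Definition \ref{nd} we have $F=2L(V)V$. After the kick,
$$q_e'(0)/q_e(0)=2+s\gamma_e(V)+O(s^2),$$
which proves the second claim.

For $e\ne f$, the function $\gamma_e-\gamma_f$ is analytic away from collisions. Each component of its domain contains collinear configurations. So it suffices to show that, for $d=1$, it vanishes identically on no open set. Restrict it to a line $V=X+tU$ on which the functions $V_h$, with $h$ ranging over the edges, have distinct zeros $\tau_h$. It takes the form $\sum_hr_h(t)|V_h|^{-\beta}$, with $r_h$ rational and $r_e(\tau_e)=2$. Its analytic continuation is branched at $\tau_e$, so it is not identically zero.
\end{proof}

Let $\cO_d$ be the interior of the intersection of the sets $\cC(z)$, taken over all generic states $z$ of rank $d$ in $E^d\times E^d$. It is invariant under words, under $\sim$ and under relabeling of the agents.

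\begin{lem}\label{exact}
Let $z$ and $z'$ be generic of rank $d$, with $z'\in\cO_d$. Then $z\to z'$ by a regular word.
\end{lem}
\begin{proof}
Apply Lemma \ref{acc} at $Rz'$, and then Lemma \ref{basic}(b),(d). This gives a nonempty open subset of $\cO_d$ from each point of which a word leads to $z'$. By Lemma \ref{acc} again, a regular word takes $z$ to a generic state $z''$. Since $\cO_d\subset\cC(z'')$, we can go from $z''$ into that open subset.
\end{proof}

We call $X\in E$ \emph{increasing} if $X_1<\dots<X_N$. The next fact is known from spectral seriation \cite{ABH}.

\begin{lem}\label{PF}
If $X\in E$ is increasing, the smallest eigenvalue of $L(X)$ is simple and has an increasing unit eigenvector $\varphi(X)$.
\end{lem}
\begin{proof}
Use the gaps $u_{k+1}-u_k$ as coordinates on $E$, and put $\phi_{ij}=|X_i-X_j|^{-\beta}$. The entry $(k,l)$ of $2L(X)$ is
$$-\sum_{j>l}(\phi_{k+1,j}-\phi_{kj})\quad\text{if }l>k,\qquad \sum_{j\le l}(\phi_{k+1,j}-\phi_{kj})\quad\text{if }l<k.$$
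These numbers are negative, so the Perron-Frobenius theorem applies to $cI-L(X)$ for large $c$.
\end{proof}

\section{A particular case: agents on a line}
In this section $d=1$ and $N\ge3$. We set
$$W^*=(-1,\dots,-1,N-1),\qquad E'=\{u\in E:u_N=0\}.$$
Then $E=E'\oplus\RR W^*$ orthogonally, and $E'$ is the configuration space of the first $N-1$ agents. We first show that a collision allows us to act on one pair alone.

\begin{lem}\label{pair}
Suppose that $X_i=X_j$ is the only collision of $X$. Put $e=\{i,j\}$ and $\delta=\delta_j-\delta_i$, with $i$ and $j$ in either order.
\begin{itemize}
\item[(a)] If $U_e\ne0$, then $\cC(X,U)$ contains $(X,U+(c-1)P_eU)$ for all $c>0$. It also contains $(X,P_eU)$.
\item[(b)] If $\cC(z)$ contains $(X+\eps\delta,X+\eps\delta)$ for all small $\eps>0$, then it contains $(X,\delta)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Fly for a time $t$, kick with $s=|tU_e|^\beta\log c$, and let $t\to0$. The matrix tends to $I+(c-1)P_e$. For the last claim, divide the velocity by $c$ and let $c\to\infty$.

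(b) We have $L(X+\eps\delta)=(2\eps)^{-\beta}P_e+O(1)$. For $k\ne i,j$, the weights of the edges $\{i,k\}$ and $\{j,k\}$ differ by $O(\eps)$, so $L(X+\eps\delta)\delta\in\RR\delta+O(\eps)$. Hence the top eigenvalue is simple and has an eigenvector $f_\eps=\delta+O(\eps^{1+\beta})$. In particular
$$\langle X+\eps\delta,f_\eps\rangle=2\eps+O(\eps^{1+\beta})>0.$$
Kicks with $s\to+\infty$ give $(X+\eps\delta,f_\eps)\in\cC(z)$. Now let $\eps\to0$.
\end{proof}

\begin{prop}\label{sweep}
If $z$ is generic, then $(W,W)\in\cC(z)$ for every $W\in E$. Moreover, $(X,W^*)\in\cO_1$ for every increasing $X$.
\end{prop}
\begin{proof}
A \emph{launch of order} $(1,\dots,N)$ is a state $(X,\delta_N-\delta_1)$ with
$$X_1=X_N<X_2<\dots<X_{N-1}.$$
Launches of other orders are obtained by relabeling.

\emph{Step 1: the sweep.} Let $W\in E$ satisfy $W_1\le\dots\le W_{N-1}<W_N$, and put $\Sigma_k=W_k+\dots+W_N$. Then $\Sigma_{k+1}>\max\{0,W_k\}$ for $1\le k<N$. Rescale a launch of order $(1,\dots,N)$ so that agents $1$ and $N$ have velocities $W_1$ and $\Sigma_2$.

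Agent $N$ meets the agents $k=2,\dots,N-1$ in turn. It arrives with velocity $\Sigma_k$ at agent $k$, which is at rest. Lemma \ref{pair}(a) with $c=(\Sigma_{k+1}-W_k)/\Sigma_k$ changes their velocities to $\Sigma_{k+1}$ and $W_k$. The agents already passed stay in order behind agent $N$, so no other collision occurs. The final velocity is $W$.

This construction persists under small changes of $W$. By Lemma \ref{basic}(a), if $\cC(z)$ contains a launch of order $(1,\dots,N)$, then it contains $(W,W)$ for all increasing $W$ and for all $W$ near $W^*$.

\emph{Step 2: $\cC(z)$ contains a launch.} By Lemma \ref{acc}, $\cC(z)$ contains an open set. After relabeling, choose $(X,U)$ in this set with $X$ increasing and with $U$ having a nonzero component $u$ in the top eigenspace of $L(X)$. We have
$$\sum_eu_e\,\varphi(X)_e=N\langle u,\varphi(X)\rangle=0,$$
so $u_e<0$ for some $e$. After a large kick, this pair of agents is approaching.

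A kick is an open map, so we can perturb the resulting state within $\cC(z)$. We arrange that, when the pair meets, the other agents are at nonzero and pairwise different distances from it. By Lemma \ref{pair}(a), we can then stop the other agents and send the two in opposite directions at equal speeds. If the pair is leftmost, this is a launch. Otherwise, wait until the agent moving left meets the leftmost agent, and apply Lemma \ref{pair}(a) again.

\emph{Step 3: $\cC(z)$ contains all launches.} Suppose it contains a launch whose order ends with agent $a$. Near the corresponding relabeling of $W^*$, agent $a$ is rightmost and the others can be in any order. By Step 1 and Lemma \ref{pair}(b), $\cC(z)$ contains a launch of every order in which $a$ is next to last. Such an order can end with any agent other than $a$. Repeating the argument gives a launch of every order. Step 1 now gives all states $(W,W)$, and Lemma \ref{pair}(b) gives all launches.

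\emph{Step 4.} Let $X$ be increasing, and run the sweep backwards in time from $(X,W^*)$. Agent $N$ moves left, while the agents it has not yet met move right at unit speed. It meets $N-1,\dots,2$ in turn, leaving each at rest, and finally meets agent $1$. Up to scaling, this last state is a launch. Each meeting is transversal and is the only collision at that time. So the same construction applies to all states near $(X,W^*)$, and they lie in $\cC(z)$ by Step 3.
\end{proof}

Let $\cE$ be the set of increasing $X$ such that $L(X)$ has simple spectrum and $(X,\varphi(X))$ is a generic point of $\cO_1$.

\begin{lem}\label{eig}
The set $\cE$ is open and nonempty, and $\lambda_2/\lambda_1$ is unbounded on it.
\end{lem}
\begin{proof}
Openness is clear. Take $\xi\in E'$ with $\xi_1<\dots<\xi_{N-1}$, and let $X^\rho=\xi+\rho W^*$. As $\rho\to\infty$, $L(X^\rho)$ tends to $L'(\xi)\oplus0$, where $L'$ is the operator for $N-1$ agents. Thus $\lambda_2/\lambda_1\to\infty$. If $L'(\xi)$ has simple spectrum, so does $L(X^\rho)$ for large $\rho$. Such a $\xi$ exists by induction on $N$, starting from two agents.

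The weights of the edges $\{i,N\}$ differ by $O(\rho^{-1-\beta})$. Hence $L(X^\rho)W^*\in\RR W^*+O(\rho^{-1-\beta})$, and $\varphi(X^\rho)$ is a positive multiple of a vector $U^\rho=W^*+O(\rho^{-1-\beta})$. Fix $\rho_0$ such that $X^{\rho_0}$ is increasing. The state $(X^\rho,U^\rho)$ is reached by a flight from
$$(X^\rho-(\rho-\rho_0)U^\rho,\,U^\rho)=(X^{\rho_0},W^*)+O(\rho^{-\beta}).$$
The state $(X^{\rho_0},W^*)$ lies in $\cO_1$. It is generic, because all the edges $\{i,N\}$ are resolved. So $X^\rho\in\cE$ for large $\rho$.
\end{proof}

We now prescribe the entire matrix of a word. In higher dimension, this matrix will also act on the transversal velocities.

\begin{prop}\label{hol}
Let $z=(X,U)$ and $z'=(X',U')$ be generic, with $z'\in\cO_1$. Every $M\in GL^+(E)$ such that $MU$ is a positive multiple of $U'$ is the matrix of a regular word realizing $z\to z'$.
\end{prop}
\begin{proof}
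Let $S(z,z')$ be the set of matrices of such words. By Lemmas \ref{exact} and \ref{basic}(c), it is nonempty and relatively open among the matrices in the statement. Also $S(z',z'')S(z,z')\subset S(z,z'')$. It therefore suffices to prove, for one generic $z^\sharp=(X^\sharp,U^\sharp)\in\cO_1$, that the semigroup $S=S(z^\sharp,z^\sharp)$ equals the connected group
$$H=\{M\in GL^+(E):MU^\sharp=\lambda U^\sharp\text{ for some }\lambda>0\}.$$
Let $\bar M$ be the map induced by $M\in H$ on $E/\RR U^\sharp$, and put $\chi(M)=(\lambda,\bar M)$. We argue by induction on $N$.

\emph{Step 1: $\chi(S)=(0,\infty)\times GL^+(E/\RR U^\sharp)$.} An open dense subsemigroup of a topological group is the whole group, so we only need density. For $Y\in\cE$, we can go from $z^\sharp$ to $(Y,\varphi(Y))$, kick, and return. Thus there are fixed matrices $a_Y,b_Y$ such that
\begin{equation}\label{loop}
b_Y\exp(sL(Y))\,a_Y\in S\qquad\text{for all }s\in\RR.
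\end{equation}
If $N=3$, the image of \eqref{loop} under $\chi$ is a constant times $(e^{s\lambda_1},e^{s\lambda_2})$. Two choices of $Y$ with different ratios $\lambda_2/\lambda_1$ prove the claim.

Let $N\ge4$. In the set $\cO_1$ for $N-1$ agents, choose a generic state $(\zeta,-\xi)\in E'\times E'$ with $\xi_1<\dots<\xi_{N-1}$. This is possible by relabeling. Put
$$X^\sharp=\xi+\rho_0W^*,\qquad U^\sharp=W^*-\eps\xi.$$
For large $\rho_0$ and then small $\eps>0$, the state $z^\sharp$ is a generic point of $\cO_1$. After perturbing $\xi$, we may assume that $U^\sharp$ is asymmetric. Fix $a\in S$. By Lemmas \ref{asym} and \ref{exact}, a regular word realizes $(U^\sharp,U^\sharp)\to z^\sharp$. Let $b\in H$ be its matrix.

Let $\cP=\{Q\in GL^+(E'):Q\xi=\xi\}$, and extend each $Q\in\cP$ by $QW^*=W^*$. We claim that
\begin{equation}\label{par}
b\,\cP a\subset\overline S.
\end{equation}
By Lemma \ref{basic}(d), for small $\eta>0$ we have $z^\sharp\to(X^\sharp+\eta\zeta,U^\sharp)$ with a matrix close to $a$. A flight of duration $1/\eps$ then leads to
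$$\big(\eta\zeta+(\rho_0+1/\eps)W^*,\ U^\sharp\big).$$
The first $N-1$ agents now form a cluster of size $O(\eta)$, at a fixed distance from the last one. By induction, there is a word for $N-1$ agents at $(\zeta,-\eps\xi)$ with matrix $Q$. Apply it to the whole group, with flight times multiplied by $\eta$ and kick parameters multiplied by $\eta^\beta$. The edges $\{i,N\}$ contribute $O(\eta^\beta)$ to each kick, so the matrix tends to $Q$ as $\eta\to0$. Since $QU^\sharp=U^\sharp$, a long flight and a rescaling bring us close to $(U^\sharp,U^\sharp)$. From there we return to $z^\sharp$ with a matrix close to $b$. This proves \eqref{par}.

Identify $E/\RR U^\sharp$ with $E'$. Since $S$ is open, there is $c\in aSb$ with $\bar c\,\xi\notin\RR\xi$. By \eqref{par}, the semigroup $\overline S$ contains $b\,\cP c\,\cP c\,\cP a$. If $\dim E'\ge3$, the group $\cP$ is transitive on $E'\setminus\RR\xi$. If $\dim E'=2$, its orbits in this set are the two open half-planes, and the image of either under $\bar c$ meets both. In both cases, $\cP\bar c\,\cP\bar c\,\cP$ contains every $Q\in GL^+(E')$ with $Q\xi\notin\RR\xi$.

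The closure of $\chi(S)$ therefore contains $\{\lambda_0\}\times GL^+(E')$ for some $\lambda_0>0$. On the matrices \eqref{loop}, the first component of $\chi$ takes every positive value. Hence $\chi(S)$ is dense.

\emph{Step 2: $S=H$.} Let $\sigma$ be the identity if $N$ is even, and a transposition of two agents if $N$ is odd. Take $M_0\in S(z^\sharp,\sigma z^\sharp)$. The map $\sigma M_0$ preserves the ray through $U^\sharp$, and its determinant has sign $(-1)^{N-2}$. By Step 1, there is $M\in M_0S$ such that $\sigma M$ fixes $U^\sharp$ and induces $-I$ on the quotient. Then $(\sigma M)^2=I$. Relabeling the word gives $\sigma M\sigma\in S(\sigma z^\sharp,z^\sharp)$, so
$$I=(\sigma M\sigma)M\in S.$$
An open subsemigroup of a connected group that contains the identity is the whole group.
\end{proof}

\section{The impulsive system in higher dimension}
From now on $d\ge2$ and $N\ge d+2$. We put $m=N-2$ and fix a unit vector $w\in\RR^d$.

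\begin{lem}\label{funnel}
For every $X\in\cE$, the state $(X\otimes w,\varphi(X)\otimes w)$ lies in the closure of $\cO_d$.
\end{lem}
\begin{proof}
Let $z$ be generic of rank $d$. By Lemma \ref{acc}, $\cC(z)$ contains an open set. The configurations without collisions form a connected set. On it the discriminant of $L$ is analytic, and it is not identically zero by Lemma \ref{eig}. So we can choose $(x,v)$ in the open set such that $L(x)$ has simple spectrum and no two vectors $x_e$ are parallel.

Let $u$ be a unit eigenvector for $\lambda_1$, and let $p=\sum_iu_iv_i$. After perturbing $v$, the numbers $\langle x_e,p\rangle^2/|x_e|^2$ are pairwise distinct. Kicks with $s\to-\infty$ give $(x,u\otimes p)\in\cC(z)$. By the choice of $p$, every edge with $u_e\ne0$ is resolved at this state. These edges form a connected graph, so the state is generic. By Lemma \ref{acc}, we can reach from it a velocity $U\otimes p$ with $U$ asymmetric. Lemma \ref{basic}(a), Lemma \ref{asym} and Proposition \ref{sweep} now give
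\begin{equation}\label{line}
(W\otimes p,W\otimes p)\in\cC(z)\qquad\text{for all }W\in E.
\end{equation}

Fix, independently of $z$, a generic state in $\cO_1$ with asymmetric velocity $U^\sharp$. By Lemma \ref{asym} and Proposition \ref{hol}, there is a regular word at $(U^\sharp,U^\sharp)$ with matrix $I$. By Lemma \ref{basic}(a),(c), the sphere $\{U^\sharp\otimes w':|w'|=1\}$ has a connected open neighbourhood $\cN$ such that
$$(MV,MV)\in\cC(V,V)\qquad\text{for all }V\in\cN\text{ and all }M\text{ near }I.$$
Hence $V\mapsto\cC(V,V)$ is locally constant on the set $\cN'$ of elements of $\cN$ of rank $d$. This set is connected, since the matrices of lower rank have codimension $N-d\ge2$. By \eqref{line}, some velocity in $\cN'$ can be reached from $z$ up to scaling. Therefore $(V,V)\in\cC(z)$ for every $V\in\cN'$.

Finally, take a regular word realizing $(U^\sharp,U^\sharp)\to(X,\varphi(X))$. Apply the nearby propagators to $(V,V)$, with $V\in\cN'$ close to $U^\sharp\otimes w$. After rescaling, we get open sets arbitrarily close to $(X\otimes w,\varphi(X)\otimes w)$. They lie in $\cC(z)$ and do not depend on $z$.
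\end{proof}

Let $X\in\cE$ and $x^\circ=X\otimes w$. For $x$ near $x^\circ$, let $\varphi(x)$ be the unit eigenvector of $L(x)$ close to $\varphi(X)$. The component of the velocity along this slowest mode is
$$\Pi(x,v)=\sum_i\varphi_i(x)\,v_i\in\RR^d.$$
We next show that the other components can be chosen freely, however large they are.

\begin{prop}\label{sat}
Every neighbourhood of $(x^\circ,w)$ in $E^d\times\RR^d$ contains a nonempty open set $\mathcal U$ such that $(x,v)\in\cO_d$ whenever $(x,\Pi(x,v))\in\mathcal U$.
\end{prop}
\begin{proof}
Let $\Omega(x):\RR^{N-1}\to E$ be a smooth orthonormal frame of eigenvectors of $L(x)$, ordered by increasing eigenvalue and with first column $\varphi(x)$. Write $v=\Omega(x)u$. The first row of $u$ is $p=\Pi(x,v)$, and the other rows form an $m\times d$ matrix $y$. We use three operations.

\emph{Kicks.} After rescaling the velocity, a kick fixes $x$ and $p$ and multiplies $y$ by $\exp(s\operatorname{diag}\nu(x))$, where $\nu=(\lambda_2-\lambda_1,\dots,\lambda_{N-1}-\lambda_1)$.

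\emph{Steps.} By Proposition \ref{hol}, there is a regular word at $(X,\varphi(X))$ with propagator $(A_0,I)$, such that $\kappa(X+A_0\varphi(X))=X$ for some $\kappa>0$. Let $(x,p,y)$ be close to $(x^\circ,w,0)$ and let $B$ be close to $I$. Put $x'=\kappa(x+A_0\Omega(x^\circ)u)$. Then
$$\big(A_0\Omega(x^\circ)\Omega(x)^{-1},\ \Omega(x')B\Omega(x)^{-1}\big)$$
is close to $(A_0,I)$, so it is a propagator at $(x,v)$ by Lemma \ref{basic}(c). After rescaling the position, it takes $(x,u)$ to $(x',Bu)$. We call this a step, and we only use matrices $B$ that fix $p$. Note that
\begin{equation}\label{step}
x'=\kappa x+(1-\kappa)X\otimes p+O(|y|).
\end{equation}
The group $SO(m)$ is compact and connected. So there is $j_0$ such that any rotation of $y$ can be made by exactly $j_0$ steps, each a rotation close to the identity.

\emph{Rounds.} Fix a list $\pi_1,\dots,\pi_r$ that contains all permutations of $m$ symbols and has $\pi_1=\pi_r=\mathrm{id}$. A round consists of $r$ kicks. For $1<l<r$, we conjugate the $l$-th kick by a signed permutation matrix in $SO(m)$, using steps. In this way the $l$-th kick multiplies $y$ by $\exp(s_l\operatorname{diag}\pi_l\nu)$, with $\nu$ evaluated at the current position. We call $\sum_ls_l\pi_l\nu$ the exponent of the round.

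The entries of $\nu(x^\circ)$ are positive and distinct. Hence the vectors $\pi_l\nu(x^\circ)$ span $\RR^m$, and $\mathbf 1=(1,\dots,1)$ is a combination of them with positive coefficients. Both properties survive small perturbations of these vectors.

Now let $b\in\RR^m$ and $Q\in GL^+(m)$. Write $Q=Q_1\exp(\operatorname{diag}\theta)Q_2$, with $Q_1,Q_2\in SO(m)$ and $\theta\in\RR^m$. For a large number $\omega$, perform in order:
\begin{enumerate}
\item a round with exponent $-\omega\mathbf 1$, followed by the rotation $Q_2$;
\item a round with exponent $\theta$, followed by the rotation $Q_1$;
\item the step $y\mapsto y+e^{-\omega}b\otimes p$, followed by a round with exponent $\omega\mathbf 1$.
\end{enumerate}
The total number $J$ of steps does not depend on $Q$, $b$ or $\omega$. We choose the kick parameters as if the position after $j$ steps were
$$x^{(j)}=\kappa^jx+(1-\kappa^j)X\otimes p.$$
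These points are close to $x^\circ$ for all $j\le J$, if $(x,p)$ lies in a fixed small neighbourhood of $(x^\circ,w)$. We can therefore take the $s_l$ to be fixed negative multiples of $\omega$ in the first round, constants in the second, and fixed positive multiples of $\omega$ in the third.

By induction along the sequence, there is $c>0$ such that $y=O(e^{-c\omega})$ at every step, and such that, by \eqref{step}, the position after $j$ steps is $x^{(j)}+O(e^{-c\omega})$. Indeed, this bound on the positions gives an error $O(\omega e^{-c\omega})$ in the exponents. The first kick already makes $y$ exponentially small, and the first round leaves $y=O(e^{-\omega})$. Before the last kick, the entries of the exponent accumulated in the third round are at most $(1-c)\omega$.

So all the steps are allowed for large $\omega$. As $\omega\to\infty$, the final state tends to
$$(x^{(J)},\ p,\ Qy+b\otimes p).$$
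If $u$ has rank $d$, the matrices $Qy+b\otimes p$ are dense among the $m\times d$ matrices. To see this, use a basis of $\RR^d$ in which $p=(1,0,\dots,0)$. The last $d-1$ columns of $y$ are then independent. Since $d-1<m$, we can send them by $Q$ to any independent family, and $b$ adjusts the first column.

By Lemma \ref{funnel}, we may let the initial state range over an open subset of $\cO_d$, made of states of rank $d$ and as close to $(x^\circ,w,0)$ as we wish. The pairs $(x^{(J)},p)$ then fill an open set $\mathcal U$. The states with $(x,\Pi(x,v))\in\mathcal U$ form an open set contained in $\cC(z)$ for every generic $z$ of rank $d$.
\end{proof}

The next lemma shows that a flight can reverse the slowest mode.

\begin{lem}\label{turn}
One can choose $X\in\cE$ with the following property. For all $(x,p)$ in a dense subset of a neighbourhood of $(x^\circ,w)$, there is $v\in E^d$ such that
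\begin{equation}\label{rev}
\Pi(x+tv,v)=-tp+O(t^2)\qquad\text{as }t\to0.
\end{equation}
\end{lem}
\begin{proof}
Let $F$ be the orthogonal complement of $\varphi=\varphi(x)$ in $E$, and let $P_F$ be the orthogonal projection onto it. For $a\in\RR^d$, put
$$G(x,a)=\beta\sum_e|x_e|^{-\beta-2}\langle x_e,a\rangle\,\varphi_eP_e,\qquad \Theta(a)=(L(x)-\lambda_1)^{-1}P_FG(x,a)|_F .$$
Let $y\in F$. Since $y_eP_e\varphi=\varphi_eP_ey$, the derivative $\dot L$ of $L$ in the direction $y\otimes a$ satisfies $\dot L\varphi=-G(x,a)y$. So the derivative of $\varphi$ in this direction is $\Theta(a)y$. By Lemma \ref{PF}, $G(x^\circ,w)$ is positive definite. Thus $\Theta(p)$ is invertible for $(x,p)$ near $(x^\circ,w)$.

Suppose that $\Theta(p)^{-1}\Theta(a)$ is not a multiple of the identity for some $a$. Choose $y'\in F$ such that $y'$ and $y_0=-\Theta(p)^{-1}\Theta(a)y'$ are independent. Choose $\zeta\in F$ with $\langle y',\zeta\rangle=0$ and $\langle y_0,\zeta\rangle<0$. For small $\eps>0$, set
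$$y=y_0+\eps\Theta(p)^{-1}\zeta,\qquad v=y\otimes p+y'\otimes a.$$
Then $\Pi(x,v)=0$, and the derivative of $\varphi$ in the direction $v$ is $\eps\zeta$. Hence
$$\frac{d}{dt}\Pi(x+tv,v)\Big|_{t=0}=\eps\langle y,\zeta\rangle\,p,$$
which is a negative multiple of $p$. Rescaling $v$ gives \eqref{rev}.

It remains to choose $X$ so that the linear map $a\mapsto\Theta(a)$ has rank at least $2$ for a dense set of $x$ near $x^\circ$. For an increasing $X$ and $Y\in E$, consider the bilinear form
$$G_Y[y,u]=\sum_e|X_e|^{-\beta-2}\,Y_e\,\varphi(X)_e\,y_eu_e,\qquad y,u\perp\varphi(X).$$
The form $G_X$ is positive definite.

First let $X$ be odd under $i\mapsto N+1-i$. Then so is $\varphi(X)=(-k,-l,\dots,l,k)$, and $k>l>0$ because $N\ge4$. Let $Y$ and $y$ be the projections onto $E$ of $\delta_1+\delta_N$ and $\delta_2+\delta_{N-1}$, and let $u=(-l,k,0,\dots,0,-k,l)$. Both $y$ and $u$ are orthogonal to $\varphi(X)$. By parity $G_X[y,u]=0$, whereas
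$$G_Y[y,u]=-2(k^2-l^2)\big(|X_2-X_1|^{-\beta-2}-|X_{N-1}-X_1|^{-\beta-2}\big)\ne0.$$
So $G_X$ and $G_Y$ are independent. The increasing configurations form a connected set, on which $\varphi$ is analytic. With this fixed $Y$, the independence therefore holds for a dense set of increasing $X$. We choose such an $X$ in $\cE$.

Let $w'$ be a unit vector orthogonal to $w$, and let $x=x^\circ+hY\otimes w'$. As $h\to0$, the bilinear forms of $G(x,w)$ and $h^{-1}G(x,w')$ on $F$ tend to $\frac\beta2G_X$ and $\frac\beta2G_Y$. The rank is thus at least $2$ for small $h\ne0$. By analyticity, it is at least $2$ on a dense subset of a ball around $x^\circ$.
\end{proof}

\begin{prop}\label{imp}
Let $z=(x,v)$ and $z'=(x',v')$ be generic of rank $d$. For some $\kappa>0$, a regular word takes $z$ to $(\kappa x',v')$.
\end{prop}
\begin{proof}
Choose $X$ as in Lemma \ref{turn} and $\mathcal U$ as in Proposition \ref{sat}. Take $(\hat x,p)\in\mathcal U$ and $\hat v$ satisfying \eqref{rev}. For small $t>0$, the value of $\Pi$ at both $(\hat x-t\hat v,\hat v)$ and $(\hat x+t\hat v,-\hat v)$ is $tp+O(t^2)$. Since $\cO_d$ is invariant under scaling of the velocity, it contains both states. A flight of duration $2t$ takes the first to the reversal of the second. Hence the open set $\cO_d\cap R\cO_d$ is nonempty.

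Choose in it a generic state $\hat z$ of rank $d$. Lemma \ref{exact} gives $z\to\hat z$ and $Rz'\to R\hat z$ by regular words. By Lemma \ref{basic}(b),(c), we get $z\to z'$ by a regular word.

It remains to adjust the size of the velocity. Let $\Lambda(z)$ be the set of numbers $\log\mu$ such that a word takes $(x,v)$ to $(\kappa x,\mu v)$ for some $\kappa>0$. It is an additive semigroup. By what we have just proved and by Lemma \ref{basic}(d), it has interior points, so it contains a half-line. By Lemma \ref{basic}(b), $\Lambda(Rz)=-\Lambda(z)$. Going from $z$ to $Rz$, making a loop there and returning, we find a constant $c$ with $c-\Lambda(z)\subset\Lambda(z)$. So $\Lambda(z)$ contains half-lines in both directions, and $\Lambda(z)=\RR$.
\end{proof}

\section{Proof of Theorem \ref{main}}
\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{asym}, the states $(v^0,v^0)$ and $(-v^1,v^1)=R(-v^1,-v^1)$ differ by a kick from generic states of rank $d$. By Proposition \ref{imp}, a regular word takes $(v^0,v^0)$ to $\bar z=(-\kappa v^1,v^1)$, for some $\kappa>0$.

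Let $\Phi(\theta)$ be its endpoint as a function of the parameters $\theta$. The map $\Phi$ is a submersion. So there is a closed disc $D$ of parameters that $\Phi$ maps homeomorphically onto a closed ball $\overline B(\bar z,2r)$. By Brouwer's theorem, the image of any continuous map on $D$ at uniform distance at most $r$ from $\Phi$ contains $\overline B(\bar z,r)$.

We first allow $\alpha$ to take values in $[-1,1]$. Measure positions and time in units of a large number $\ell$. System \eqref{cs} becomes
$$\dot x=v,\qquad \dot v=-\alpha K_\ell L_\ell(x)v,$$
where
$$K_\ell=\frac{2c_0\,\ell^{1-\beta}}{N-1},\qquad L_\ell(x)=\frac{\ell^\beta}{c_0}\sum_e\psi(\ell|x_e|)P_e .$$
By \eqref{psi}, as $\ell\to\infty$ we have $K_\ell\to\infty$, and $L_\ell\to L$ locally uniformly away from collisions. We have to join $(x^0/\ell,v^0)$ to $(x^1/\ell,v^1)$.

Start with $\alpha=0$ for a unit time, which leads to $(v^0+x^0/\ell,v^0)$. Then imitate the word with parameters $\theta\in D$. For a flight, take $\alpha=0$ for the same duration. For a kick with parameter $s$, take $\alpha=-sK_\ell^{-1/2}$ for a time $K_\ell^{-1/2}$. For large $\ell$ this value lies in $(-1,1)$. The position changes by $O(K_\ell^{-1/2})$ during this interval, so the evolution converges to the kick, locally uniformly in the state and in $s$. The endpoint is therefore a continuous function of $\theta$ that tends to $\Phi$ uniformly on $D$.

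On the other side, the control $\alpha=0$ for a time $\kappa$ takes $\bar z+(x^1/\ell,0)$ to the target. Fix $\ell$ so large that the endpoint map is within $r/2$ of $\Phi$ and $|x^1|/\ell<r/2$.

We now pass to switching signals. Divide each of the above intervals into $k$ equal cells. If $\alpha=a$ on the interval, use $+1$ on the first fraction $(1+a)/2$ of each cell and $-1$ on the rest. The primitive of the difference between the two controls is $O(1/k)$, uniformly in $\theta$. The vector fields are locally Lipschitz and $\psi$ is bounded. So an integration by parts and Gronwall's inequality show that the solutions converge uniformly as $k\to\infty$, forwards and backwards in time. The new endpoint is still continuous in $\theta$, because the switching times are.

For large $k$, the new endpoint map is within $r$ of $\Phi$, so its image contains $\overline B(\bar z,r)$. Solving the last interval backwards from the target gives a point of this ball. Choosing $\theta$ whose endpoint is this point completes the proof.
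\end{proof}

\begin{proof}[Proof of Corollary \ref{form}]
(a) Since $\psi$ is positive and continuous, there is $c>0$ such that $\frac{d}{dt}|v|\le-c|v|$ whenever $\alpha=1$ and $|x-x^*|\le2$. Take $\eps>0$ with $\eps|v^0|<c$. With $\alpha\equiv1$, the solutions starting from $(\xi,\eps v^0)$, $|\xi-x^*|\le1$, stay in this region. They converge exponentially, uniformly in $\xi$, to limits $(x_\infty(\xi),0)$. The map $x_\infty$ is continuous, and $|x_\infty(\xi)-\xi|\le1$.

By Brouwer's theorem, the map $\xi\mapsto x^*+\xi-x_\infty(\xi)$ has a fixed point $\xi$, for which $x_\infty(\xi)=x^*$. Since $\eps v^0$ is nondegenerate, Theorem \ref{main} lets us reach $(\xi,\eps v^0)$. From then on we keep $\alpha=1$.

(b) Apply Theorem \ref{main} with $(x^1,v^1)=(x^0,v^0)$, and extend the signal periodically. Since $v^0\neq0$, the velocities do not align.
\end{proof}

\begin{thebibliography}{99}
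\bibitem{AL} A. Agrachev and C. Letrouit, Generic controllability of equivariant systems and applications to particle systems and neural networks, arXiv:2404.08289.
\bibitem{ABR} F. Ancona, M. Bentaibi and F. Rossi, Consensus and flocking under communication failure, arXiv:2407.10306.
\bibitem{ABH} J. E. Atkins, E. G. Boman and B. Hendrickson, A spectral algorithm for seriation and the consecutive ones problem, \emph{SIAM J. Comput.} 28 (1998), 297--310.
\bibitem{BF} B. Bonnet and \'E. Flayac, Consensus and flocking under communication failures for a class of Cucker-Smale systems, \emph{Systems Control Lett.} 152 (2021).
\bibitem{CFPT} M. Caponigro, M. Fornasier, B. Piccoli and E. Tr\'elat, Sparse stabilization and control of alignment models, \emph{Math. Models Methods Appl. Sci.} 25 (2015), 521--564.
\bibitem{CKRT} J. A. Carrillo, D. Kalise, F. Rossi and E. Tr\'elat, Controlling swarms toward flocks and mills, \emph{SIAM J. Control Optim.} 60 (2022), 1863--1891.
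\bibitem{CBB} X. Chen, M.-A. Belabbas and T. Ba\c{s}ar, Controllability of formations over time-varying graphs, arXiv:1412.6925.
\bibitem{CKPP} Y.-P. Choi, D. Kalise, J. Peszek and A. A. Peters, A collisionless singular Cucker-Smale model with decentralized formation control, arXiv:1807.05177.
\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.
\bibitem{CP} E. Continelli and C. Pignotti, Hegselmann-Krause and Cucker-Smale type models with attractive-repulsive interaction, arXiv:2311.13238.
\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.
\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.
\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002).
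\bibitem{JK} V. Jurdjevic and I. Kupka, Control systems on semi-simple Lie groups and their homogeneous spaces, \emph{Ann. Inst. Fourier} 31 (1981), 151--179.
\bibitem{Kr} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.
\bibitem{MNR} L. Mertz, V. Nersesyan and M. Rissel, Controllability and exponential mixing in singular interacting particle systems, arXiv:2607.08435.
\bibitem{PRT} B. Piccoli, F. Rossi and E. Tr\'elat, Control to flocking of the kinetic Cucker-Smale model, arXiv:1411.4687.
\end{thebibliography}
\end{document}
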